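\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{ALemma}{Lemma}
\renewcommand{\theALemma}{A\arabic{ALemma}}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\newcommand{\X}{\mathcal X}
\newcommand{\Sm}{\mathsf S}
\newcommand{\Ne}[1]{\|#1\|_{\rm e}}
\newcommand{\Ns}[1]{\|#1\|_{\rm s}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\vspace{0.12in}\noindent{\bf\large #1}\par\nopagebreak}
\newcommand{\rem}[1]{\vspace{0.1in}\noindent{\bf Remark #1.}}

\begin{document}
\title{\bf How Thrifty Is Kernel DWD? Iteration Count and Classification Error along the MM Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel distance weighted discrimination (DWD) is computed by a majorization-minimization (MM) algorithm of Wang and Zou. We ask how many iterations the algorithm needs on random data, and what those iterations do to the classifier. We answer both questions, up to logarithmic factors, for the Sobolev kernel of order $m$ in dimension $d$. With noisy labels and a regular Bayes boundary, the iteration count at penalty $\lambda$ is $\min\{\lambda^{-1/(2m+1)},(n^{2m}\lambda^d)^{1/(4m-d)}\}$. It is polynomially smaller than the bound $1/\lambda$ suggested by strong convexity, and it is not monotone, because label noise speeds up the algorithm when $\lambda$ is small. The count peaks at a penalty that is rate optimal for DWD, so that DWD can be tuned by picking its slowest run. We then find the worst-case excess misclassification error of the best tuned $k$th iterate under smoothness $\beta$ and margin exponent one. It is minimax optimal until $k=n^{1/(2\beta+d)}$, grows like $k^d/n$ afterwards, and levels off at $n^{-2/(d+2)}$. In particular, the first iterate has a better rate than the limit.
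\end{abstract}

\section{Introduction}
Distance weighted discrimination \citep{Marron2007} is a margin-based classifier and a competitor of the support vector machine (SVM). \citet{WZ2015} formulated it in a reproducing kernel Hilbert space, proved its Bayes risk consistency, and replaced cone programming by a simple MM algorithm. The algorithm inverts one matrix and then repeats a cheap update. Their evidence for its speed is experimental, and their learning theory concerns the exact minimizer.

The speed is not easy to explain. The algorithm majorizes the DWD loss by a parabola of fixed curvature, whereas the loss is exactly linear near zero. Thus the majorization is poor near the decision boundary, which is the place that matters. There the only visible source of curvature is the penalty $\lambda$, and one expects about $1/\lambda$ iterations. It is also unclear whether the iterations are useful. The first iterate is already a least squares classifier, and the later ones have to build a jump at the decision boundary.

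In this paper we follow the whole path of the algorithm, for the Sobolev kernel of order $m$ on $[0,1]^d$. Theorem~\ref{thm:count} shows that the number of iterations is, up to logarithmic factors,
\[
k^*=\min\left\{\lambda^{-1/(2m+1)},\ (n^{2m}\lambda^d)^{1/(4m-d)}\right\}.
\]
The first term comes from the signal and the second from the label noise. Theorem~\ref{thm:risk} gives matching upper and lower bounds on the misclassification error of the $k$th iterate for every $k$. Together they yield a tuning rule that uses no validation data: choose the $\lambda$ for which the algorithm runs longest.

As an illustration, take $d=m=2$ and a twice differentiable class probability. As $\lambda$ decreases, the iteration count rises like $\lambda^{-1/5}$, reaches $n^{1/4}$ at $\lambda=n^{-5/4}$, and then falls like $n^{2/3}\lambda^{1/3}$. At the peak, the bound $1/\lambda$ is too large by a factor of $n$. The best worst-case excess error of the $k$th iterate is $n^{-2/3}$ up to $k=n^{1/6}$, then $k^2/n$ up to $k=n^{1/4}$, and $n^{-1/2}$ from there on.

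Section~\ref{sec:review} reviews the algorithm and earlier work. Section~\ref{sec:count} treats the iteration count and section~\ref{sec:risk} the classification error. All proofs are collected in the appendix.

\section{Review of Kernel DWD and Its Algorithm}\label{sec:review}
\subsection{Kernel DWD}
Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\X\times\{-1,1\}$, where $\X=[0,1]^d$. We write $P_n$ for the sample average and $g(x)=E(Y\mid X=x)$. Fix $q\in(0,\infty)$ and put $\rho=q/(q+1)$ and $M=(q+1)^2/q$. The generalized DWD loss $V_q$ is determined by $V_q(0)=1$ and
\[
w(u):=-V_q'(u)=\begin{cases}1,&u\le\rho,\\ (\rho/u)^{q+1},&u>\rho.\end{cases}
\]
The function $w$ is nonincreasing and $M$-Lipschitz.

Fix an integer $m>d/2$. On the Sobolev space $H^m=H^m(\X)$ let
\[
J(f,v)=\sum_{1\le|\gamma|\le m}\int_\X\partial^\gamma f\,\partial^\gamma v .
\]
We use the reproducing kernel of $H^m$ with squared norm $(\int f)^2+J(f,f)$, which is a universal kernel. With the usual unpenalized intercept, kernel DWD is $\sign\hat f$, where $\hat f$ solves
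\begin{equation}\label{eq:dwd}
\min_{f\in H^m}\ P_n[V_q(yf)]+\lambda J(f,f).
\end{equation}
A minimizer exists when both labels occur.

\subsection{The MM algorithm}
Put $\mu=2\lambda/M$ and $\psi_i(t)=y_iw(y_it)/M$. We drop the index $i$ inside sample averages. For $v\in\mathbb R^n$, let $\Sm v$ be the minimizer over $f\in H^m$ of $P_n[(f-v)^2]+\mu J(f,f)$. The smoother $\Sm$ acts on a function through its values at the $x_i$. Started at zero, Algorithm~2 of \citet{WZ2015} is
\[
f_0=0,\qquad f_{k+1}=\Sm\{f_k+\psi(f_k)\}.
\]
Equivalently,
\begin{equation}\label{eq:mm}
P_n[\{f_{k+1}-f_k-\psi(f_k)\}v]+\mu J(f_{k+1},v)=0\quad\text{for all }v\in H^m .
\end{equation}
Its fixed points are the minimizers of \eqref{eq:dwd}. The first iterate $f_1=\Sm y/M$ is a multiple of the least squares SVM of \citet{Suykens1999}.

\subsection{Earlier work}
The best guarantees that we know for \eqref{eq:mm} come from general optimization theory. Majorization with a fixed curvature was studied by \citet{Bohning1988}. It is a proximal gradient method, so the objective gap is $O(1/k)$ \citep{Beck2009}. Under strong convexity it converges linearly \citep{Mairal2013}. When the intercept is penalized too, this gives $O(1/\lambda)$ iterations per digit. Bounds with only a logarithmic dependence on $\lambda$ are known for Newton methods with generalized self-concordant losses \citep{Marteau2019}, but $V_q$ is not such a loss. \citet{Agarwal2012} used a statistical model to obtain fast convergence up to statistical precision. We also use the model, but we obtain convergence to the minimizer itself, with a matching lower bound. A different solver for generalized DWD is due to \citet{Lam2018}.

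Learning rates for the SVM \citep{Steinwart2007,Blaschzyk2019,Hamm2021} are upper bounds for exact minimizers, obtained through the excess surrogate risk. The comparison inequalities that this route needs for DWD are in \citet{WZ2015} and \citet{Fan2019}. \citet{Hamm2021} point out that smoothness of $g$ is hard to exploit with the hinge loss, whose population minimizer is discontinuous. Early stopping of boosting \citep{Buhlmann2003,Wei2017} serves as a substitute for a penalty. Our setting is different, since the penalty is present and is retuned for each $k$.

Our proofs borrow two ideas from analysis. One is localization by exponential weights, as in the heat kernel bounds of \citet{Davies1995} for operators of order $2m>d$. The other is the smoothing effect of convex gradient flows \citep{Brezis1973}. The view of a spline as a local smoother goes back to \citet{Silverman1984}.

\section{The Number of Iterations}\label{sec:count}
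\subsection{Assumptions}
Condition (A) is assumed throughout, and (B) only where stated.
\begin{itemize}
\item[(A)] $X$ has a density with values in $[1/L,L]$, and $|g|\le1-1/L$.
\item[(B)] For some $\beta>1$, the H\"older norm of $g$ of order $\beta$ is at most $L$. Moreover $|g|+|\nabla g|\ge1/L$ on $\X$, and $g$ has a zero.
\end{itemize}
The H\"older norm uses derivatives up to order $\lceil\beta\rceil-1$. Fix any $0<\epsilon\le1/(d+2)$. We consider
\[
\lambda\in\Lambda_n=[\,n^{\epsilon-2m/d},\ n^{-\epsilon}\,].
\]
This says that the bandwidth $\lambda^{1/(2m)}$ of $\Sm$ lies between the spacing of the data and the size of the domain. Define
\[
k_S=\lambda^{-1/(2m+1)},\qquad k_N=(n^{2m}\lambda^d)^{1/(4m-d)},\qquad k^*=\min(k_S,k_N),
\]
\[
h=n^{-1/(d+2)},\qquad \lambda^*=h^{2m+1}.
\]
As a function of $\lambda$, $k^*$ has its maximum $1/h$ at $\lambda^*\in\Lambda_n$.

Constants depend only on $d,m,q,L,\beta,\epsilon$, and on the Lipschitz constant of $g$ where one is assumed. The sample size is large. We write $a\asymp b$ if $ca\le b\le Ca$, $a\lessapprox b$ if $a\le b\log^Cn$, and $a\approx b$ if $a\lessapprox b\lessapprox a$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in $\lambda\in\Lambda_n$ and in the distribution.

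\subsection{Where the curvature comes from}
Only observations with $w(y_i\hat f(x_i))<1$ lie on the curved part of the loss. The next lemma says that they occur everywhere. If a small cube had none, the optimality condition would force the penalty to balance the local vote of the labels. The penalty is too weak for that once the vote is large, and it does not matter whether signal or chance made it large.

\begin{Lemma}\label{lm:contact}
\emph{(1)} W.h.p., every minimizer of \eqref{eq:dwd} satisfies $\|\hat f\|_\infty\le C$.

\emph{(2)} Suppose either that (B) holds and $\kappa=k^*$, or that $n\lambda^2\le n^{-\epsilon}$ and $\kappa=k_N$. There is a partition of $\X$ into cubes $T$ of side $R\asymp(\kappa\lambda)^{1/(2m)}\log^3n$ such that, w.h.p., for every minimizer and every $T$,
\[
P_n[\{1-w(y\hat f)\}1_T]\gtrapprox R^d/\kappa .
\]
\end{Lemma}

Before time $k^*$, the iterates near the decision boundary have not reached the curved part. There they agree with the linear smoother
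\[
u_k=M^{-1}(\Sm y+\Sm^2y+\dots+\Sm^ky).
\]

\begin{Lemma}\label{lm:early}
Let $g$ be Lipschitz. W.h.p., the following holds for all $1\le k\le k^*/\log^3n$ and $z\in\X$. If $|g(z)|\ge1/(4k)$, then $f_k(z)g(z)>0$. Otherwise $|f_k(z)|\le\rho/2$ and $|f_k(z)-u_k(z)|\le n^{-2}$.
\end{Lemma}

\subsection{The iteration count}
We stop the algorithm at
\[
\hat k=\hat k(\lambda)=\min\{k\ge1:\ \max_i|f_k(x_i)-f_{k-1}(x_i)|\le1/n\}.
\]

\begin{theorem}\label{thm:count}
There is a constant $A$ with the following properties.
\begin{itemize}
\item[(1)] Under (B), w.h.p.\ the minimizer $\hat f$ is unique and
\begin{align}
\|f_k-\hat f\|_\infty&\le C\exp\{-k/(k^*\log^An)\}&&\text{for all }k,\label{eq:up}\\
\max_i|f_k(x_i)-\hat f(x_i)|&\ge\rho/2&&\text{for all }k\le k^*/\log^4n.\label{eq:low}
\end{align}
Moreover $\hat k\approx k^*$ and $\|f_{\hat k}-\hat f\|_\infty=o(1)$.
\item[(2)] If $n\lambda^2\le n^{-\epsilon}$, then under (A) alone, uniqueness and \eqref{eq:up} hold w.h.p.\ with $k_N$ in place of $k^*$. Here $k_N\le\sqrt n$. If $g\equiv0$, then \eqref{eq:low} also holds with $k_N$ in place of $k^*$.
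\end{itemize}
\end{theorem}

\rem{1} The count is polynomially smaller than $1/\lambda$, and even than the $\lambda^{-1/2}$ that the usual analysis gives for accelerated methods. Under (B) it is at most $n^{1/(d+2)}$ up to logarithms, for every order $m$. An iteration costs $O(n^2)$ operations, so the iterations together are asymptotically cheaper than the $O(n^3)$ matrix inversion.

\rem{2} For $\lambda<\lambda^*$, reducing the penalty makes the algorithm faster. The fit follows the noise on a finer scale, and this puts more observations on the curved part of the loss.

\section{Classification Error along the Path}\label{sec:risk}
The excess misclassification error of $\sign f$ is
\[
\mathcal E(f)=E_X\big[\,|g(X)|\,1\{\sign f(X)\ne\sign g(X)\}\big].
\]
Let $\mathcal P_\beta$ consist of the distributions that satisfy (A), for which $g$ has H\"older norm of order $\beta$ at most $L$, and for which $P(|g(X)|\le t)\le Lt$ for all $t>0$. These are conditions of the type used by \citet{Audibert2007}, with margin exponent one.

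We first describe the limit of the algorithm.

\begin{Lemma}\label{lm:limit}
\emph{(1)} Let $g$ be Lipschitz. For each $B$ there is $C$ such that, if $\log^{-B}n\le\lambda/\lambda^*\le\log^Bn$, then w.h.p.\ $\hat f(z)\sign g(z)>\rho/2$ for all $z$ with $|g(z)|\ge h\log^Cn$.

\emph{(2)} Let $X$ be uniform and $g(x)=(x^{(1)}-h)/2$, where $x^{(1)}$ is the first coordinate. If $k_S\le h^{-1}\log^{-2m-2}n$, then w.h.p.\ $\hat f>\rho/2$ on all of $\X$.
\end{Lemma}

Part (2) says that a thin layer of one class is outvoted by its neighbors, although $g$ is linear. To avoid this, the $k$th iterate must either stay in the linear phase of Lemma~\ref{lm:early} or use a very small penalty. Either choice limits its bandwidth and hence raises its variance. The next theorem gives the resulting rate. Put
\[
\mathcal R_n(k)=\inf_{\lambda\in\Lambda_n}\ \sup_{P\in\mathcal P_\beta}E\,\mathcal E(f_k),\qquad f_\infty=\hat f .
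\]

\begin{theorem}\label{thm:risk}
Let $1<\beta\le\min(m,d)$, and let $L$ be sufficiently large in terms of $d$ and $\beta$. Uniformly over $1\le k\le\infty$,
\[
\mathcal R_n(k)\approx
\begin{cases}
n^{-2\beta/(2\beta+d)},& k\le n^{1/(2\beta+d)},\\
k^d/n,& n^{1/(2\beta+d)}\le k\le n^{1/(d+2)},\\
n^{-2/(d+2)},& k\ge n^{1/(d+2)}.
\end{cases}
\]
Every classifier has worst-case expected excess error at least $cn^{-2\beta/(2\beta+d)}$ on $\mathcal P_\beta$. For $k=\infty$, the stated rate is attained at $\lambda^*$.
\end{theorem}

Thus the penalty at which the algorithm is slowest is also rate optimal for its limit. Since $\hat k$ is observed, this can be used for tuning.

\begin{corollary}\label{cor:tune}
Let $P\in\mathcal P_\beta$ satisfy (B). Run the algorithm from zero for every power of $2$ in $\Lambda_n$, and let $\hat\lambda$ maximize $\hat k(\lambda)$. W.h.p., $\hat\lambda\approx\lambda^*$, and the classifier returned by that run has excess error $\lessapprox n^{-2/(d+2)}$.
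\end{corollary}

\rem{3} Theorem~\ref{thm:risk} compares iterates after each has been given its own best nonrandom $\lambda$. It does not say that the error increases along every run or for every distribution. All of its lower bounds use a uniform design.

\section{Discussion}
We have determined how long the MM algorithm for kernel DWD runs and how well each iterate classifies. The algorithm is fast because signal and noise both push observations onto the curved part of the loss. Until this happens near the decision boundary, the classifier is essentially a linear smoother and can use the smoothness of $g$. Afterwards its worst-case rate no longer improves with $\beta$. None of the exponents depends on $q$.

We have not tried to sharpen the logarithmic factors. The proofs use the local form of the Sobolev norm and do not cover the Gaussian kernel. They also need noisy labels and exclude penalties small enough for interpolation. The lower bound on the final plateau uses a Bayes boundary close to the edge of the domain, and a faster rate may hold for smooth designs when such boundaries are excluded.

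\section*{Appendix: technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\head{Local norms}
Cubes are axis-parallel and contained in $\X$. Put $r=n^{\epsilon/(8m)-1/d}$. Call the design \emph{regular} if every cube of side $s\ge r$ contains between $cns^d$ and $Cns^d$ of the $x_i$. By Chernoff's bound on a grid, w.h.p.\ the design is regular and every such cube contains at least $cns^d$ points of each label. We use these events without further mention. When we condition on the design, we assume only that it is regular.

All scales $\ell$ below lie in $[n^{\epsilon/(4m)-1/d},1]$, so $r/\ell$ is polynomially small. For a center $z\in\X$ and a scale $\ell$, define
\[
\omega(x)=\exp\{-(1+|x-z|^2/\ell^2)^{1/2}\},\qquad \tau_\ell=\mu\ell^{-2m},\qquad \nu_\ell=(n\ell^d)^{-1/2},
\]
\[
\av F=\ell^{-d}P_n[\omega F],\qquad \Ne v^2=\av{v^2},\qquad
\Ns v^2=\ell^{-d}\sum_{|\gamma|\le m}\ell^{2|\gamma|}\int_\X\omega(\partial^\gamma v)^2,
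\]
and $\mathcal B(u,v)=\mu\ell^{-d}J(u,\omega v)$. Note that $|\partial^\gamma\omega|\le C\ell^{-|\gamma|}\omega$.

Partition $\X$ into equal cubes $Q$ of side between $\ell/2$ and $\ell$. On $Q$, the weight $\omega$ is comparable to a constant $\omega_Q$, and $\sum\omega_Q\le C$. Define $\|v\|_Q$ like $\Ns v$ with $1_Q$ in place of $\omega$, so that $\Ns v^2\asymp\sum\omega_Q\|v\|_Q^2$. Regularity gives $\av{|x-z|^p}\le C\ell^p$ for fixed $p\ge0$. Since $m-d/2\ge1/2$, we have the Sobolev embedding $H^m\subset C^{1/2}$. After rescaling it gives
\begin{equation}\label{eq:sob}
|v(z)|+\Ne v\le C\Ns v,\qquad |v(x)-v(z)|\le C(|x-z|/\ell)^{1/2}\Ns v\quad(|x-z|\le\sqrt d\,\ell).
\end{equation}
Next,
\begin{equation}\label{eq:gard}
|\mathcal B(u,v)|\le C\tau_\ell\Ns u\Ns v,\qquad \mathcal B(v,v)\ge c\tau_\ell\Ns v^2-C_0\tau_\ell\Ne v^2 .
\end{equation}
The first bound is Leibniz's rule. For the second, let $\|v\|_{(j)}$ be $\Ns v$ restricted to $|\gamma|\le j$. Leibniz's rule gives $\mathcal B(v,v)/\tau_\ell\ge\Ns v^2-C\Ns v\|v\|_{(m-1)}$. The interpolation inequality on each $Q$ gives $\|v\|_{(m-1)}\le\delta\Ns v+C_\delta\|v\|_{(0)}$ for any $\delta>0$. Comparing $v$ with its sample values on subcubes of side $\asymp r$ gives $\|v\|_{(0)}^2\le C\Ne v^2+C(r/\ell)\Ns v^2$. These three bounds prove the claim.

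We need two facts about the labels. First, for fixed $\ell$ and a fixed function $\phi$ on $\X$ with $|\phi|\le1$, w.h.p.
\begin{equation}\label{eq:noise}
|\av{\phi\,(y-g)v}|\le C\nu_\ell\log n\,\Ns v\quad\text{for all }z\text{ and }v .
\end{equation}
Indeed, given the design, $u\mapsto\ell^{-d}P_n[1_Q\phi(y-g)u]$ is a sum of at most $Cn\ell^d$ independent centered functionals on a Hilbert space, each of norm at most $C/(n\ell^d)$ with respect to $\|\cdot\|_Q$. Its expected norm is at most $C\nu_\ell$. By the bounded differences inequality, its norm is at most $\nu_\ell\log n$ w.h.p. Take $u=\omega v$ and sum over $Q$. We use \eqref{eq:noise} for only polynomially many pairs $(\ell,\phi)$.

Second, if $Z=\sum W_i\{y_i-g(x_i)\}$ with weights depending only on the design, then given the design,
\begin{equation}\label{eq:pz}
P(Z\ge c\|W\|_2)\ge c,\qquad P(Z\le-c\|W\|_2)\ge c .
\end{equation}
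To see this, note that $EZ^2\asymp\|W\|_2^2$ and $EZ^4\le C\|W\|_2^4$. Hence $EZ_+=EZ_-\ge c\|W\|_2$, and the Paley--Zygmund inequality applies.

Fix a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For a cube $Q$ of side $s$, let $\chi_Q$ be its rescaled copy. The \emph{vote} of $Q$ is $Y_Q=s^{-d}P_n[y\chi_Q]$. Given the design, votes of disjoint cubes are independent, with standard deviation $\asymp\nu_s$. Integration by parts gives
\begin{equation}\label{eq:parts}
\mu s^{-d}|J(f,\chi_Q)|\le C\tau_s\sup_Q|f| .
\end{equation}

Finally, with $C_0\ge1$ from \eqref{eq:gard}, define the bandwidth at time $t\ge1$ by $b_t=(4C_0\mu t)^{1/(2m)}$. Then
\begin{equation}\label{eq:scales}
\tau_{b_t}=\frac1{4C_0t},\qquad t\,b_t\asymp(t/k_S)^{1+1/(2m)},\qquad t\,\nu_{b_t}\asymp(t/k_N)^{1-d/(4m)} .
\end{equation}
The last exponent exceeds $1/2$. Also $b_{k_N}\asymp(n\lambda^2)^{1/(4m-d)}$ and $\nu_h=h$.

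\head{Two estimates for the iteration}
The next two lemmas need only a regular design. They hold for any nonincreasing $1$-Lipschitz functions $\psi_i$ and any starting values in \eqref{eq:mm}. We assume $b_k\le1$, use the norms at $(z,b_k)$, and write $\tau=\tau_{b_k}$.

\begin{ALemma}\label{lm:comp}
Suppose that $(f_j)$ solves \eqref{eq:mm}, and that $(a_j)$ solves it with right-hand sides $F_j(v)$ such that $b_k^{-d}|F_j(\omega v)|\le\Xi\Ns v$. Then $e_j=f_j-a_j$ satisfies
\[
\max_{j\le k}\Ne{e_j}^2+\frac1k\sum_{j=1}^k\Ns{e_j}^2\le C(\Ne{e_0}^2+k^2\Xi^2).
\]
In particular, $|e_k(z)|\le n^{-2}$ if $e_0=0$ and $F_j(v)=P_n[\zeta_jv]$, where $|\zeta_j|\le1$ and $\zeta_j$ vanishes within distance $b_k\log^2n$ of $z$.
\end{ALemma}
\begin{proof}
Subtract the equations and test with $\omega e_{j+1}$. The map $t\mapsto t+\psi_i(t)$ is $1$-Lipschitz, so
\[
\Ne{e_{j+1}}^2+\mathcal B(e_{j+1},e_{j+1})\le\Ne{e_j}\Ne{e_{j+1}}+\Xi\Ns{e_{j+1}} .
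\]
By \eqref{eq:gard}, $(1-\frac1{2k})\Ne{e_{j+1}}^2+c\tau\Ns{e_{j+1}}^2\le\Ne{e_j}^2+C\Xi^2/\tau$. Iterating and summing proves the first claim. In the special case, $\Xi\le\exp(-c\log^2n)$ and $k\le C/\lambda$ is polynomial in $n$. Apply \eqref{eq:sob}.
\end{proof}

\begin{ALemma}\label{lm:smooth}
Let $\hat f$ be a fixed point of \eqref{eq:mm}. Put $e_j=f_j-\hat f$, $\Delta_j=f_j-f_{j-1}$, and $G_j=\av{D(f_j)}$, where
\[
D_i(t)=\int_{\hat f(x_i)}^t\{\psi_i(\hat f(x_i))-\psi_i(s)\}\,ds\ge0 .
\]
Then $\Ns{e_k}^2+kG_k+k^2\Ne{\Delta_k}^2\le C\Ne{e_0}^2$.
\end{ALemma}
\begin{proof}
Write $E_0=\Ne{e_0}^2$. We have $\av{\{\Delta_{j+1}+D'(f_j)\}v}+\mathcal B(e_{j+1},v)=0$. Each $D_i$ is convex with a $1$-Lipschitz derivative. Hence
\[
D(f_{j+1})\le D(f_j)+D'(f_j)\Delta_{j+1}+\Delta_{j+1}^2/2,\qquad D(f_j)\le D'(f_j)e_j .
\]
Taking $v=e_{j+1}$ gives
\begin{equation}\label{eq:s1}
\tfrac12\Ne{e_{j+1}}^2+G_{j+1}+c\tau\Ns{e_{j+1}}^2\le\tfrac12\Ne{e_j}^2+C_0\tau\Ne{e_{j+1}}^2 .
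\end{equation}
Therefore $\max_{j\le k}\Ne{e_j}^2+\sum_{j=1}^k(G_j+\tau\Ns{e_j}^2)\le CE_0$. For $j\ge1$, taking $v=\Delta_{j+1}$ gives
\begin{equation}\label{eq:s2}
\tfrac12\Ne{\Delta_{j+1}}^2\le G_j-G_{j+1}+C\tau\Ns{e_{j+1}}\Ns{\Delta_{j+1}} .
\end{equation}
Lemma~\ref{lm:comp}, applied to the sequence and its shift from time $j\ge1$ on, gives
\begin{equation}\label{eq:s3}
\Ne{\Delta_k}^2+\tau\sum_{i=j+1}^k\Ns{\Delta_i}^2\le C\Ne{\Delta_j}^2 .
\end{equation}
Let $U=\sum_{j=1}^kj\Ne{\Delta_j}^2$. Multiplying \eqref{eq:s3} by $j$ and summing yields
\[
k^2\Ne{\Delta_k}^2+\tau\sum_{i=2}^ki^2\Ns{\Delta_i}^2\le CU .
\]
Now multiply \eqref{eq:s2} by $j+1$ and sum over $1\le j<k$. Since $\Ne{\Delta_1}^2\le CE_0$, the Cauchy--Schwarz inequality gives $U\le CE_0+C(E_0U)^{1/2}$. Thus $U\le CE_0$, which bounds $\Delta_k$ as claimed. It follows that $\Ne{e_{k-1}}^2-\Ne{e_k}^2\le CE_0/k$. The other two bounds now follow from \eqref{eq:s1} with $j=k-1$.
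\end{proof}

\head{Proof of Lemma~\ref{lm:contact}}
{\bf Part} (1). Let $H=\|\hat f\|_\infty=|\hat f(z)|$. The objective at $\hat f$ is at most $1$. So the oscillation of $\hat f$ is at most $C\lambda^{-1/2}$, and $\min|\hat f|\le C$ because each label occurs at least $cn$ times. Hence $\mu H\le C\lambda^{1/2}\to0$.

Fix a small $\delta>0$ and suppose that $H\ge1/\delta$. Choose $\ell\in[\mu^{1/(2m)},1]$ with $\tau_\ell H=\delta$. The fixed point equation gives $\mathcal B(\hat f,\hat f)=\av{\psi(\hat f)\hat f}$. Since $uw(u)\le\rho-u_-$, \eqref{eq:gard} implies
\[
\tau_\ell\Ns{\hat f}^2+\av{(y\hat f)_-}\le C+C\tau_\ell H^2\le C\delta H,
\]
with $C$ independent of $\delta$. Thus $\Ns{\hat f}\le CH$. By \eqref{eq:sob}, $\hat f$ has constant sign and modulus at least $H/2$ on a cube of side $c\ell$ containing $z$. The points of the opposite label in this cube give $\av{(y\hat f)_-}\ge cH$. This is impossible for small $\delta$.

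{\bf Part} (2). In both cases $b_\kappa$ is polynomially small. Partition $\X$ into cubes $T$ of side $R\asymp b_\kappa\log^3n$, and each $T$ into cubes $Q$ of side $s\asymp b_\kappa\log n$. Each $T$ has at least $c\log^2n$ subcubes. By \eqref{eq:pz} and independence, w.h.p.\ each $T$ contains a $Q$ with $|Y_Q|\ge c\nu_s$.

Under (B), each $T$ contains a cube of side $cR$ on which $g$ has constant sign and $|g|\ge cR$. Restricting to the $Q$ inside it, and taking the deviation in \eqref{eq:pz} with the sign of $g$, we obtain $|Y_Q|\ge c(\nu_s+s)$.

In either case, \eqref{eq:scales} gives $|Y_Q|\ge c\kappa^{-1}\log^{-d/2}n$, while $\tau_s\asymp\kappa^{-1}\log^{-2m}n$. Test the fixed point equation with $\chi_Q$. By \eqref{eq:parts} and part (1), $|s^{-d}P_n[yw(y\hat f)\chi_Q]|\le C\tau_s$. Hence
\[
s^{-d}P_n[\{1-w(y\hat f)\}\chi_Q]\ge|Y_Q|-C\tau_s\gtrapprox1/\kappa .
\]
Since $s\approx R$, this proves the claim.

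\head{Proof of Lemma~\ref{lm:early}}
We prove a local version, which is needed again later. For $z\in\X$ define numbers $a_j=a_j(z)$ by
\[
a_0=0,\qquad a_{j+1}=a_j+E\{Yw(Ya_j)\mid X=z\}/M .
\]
Suppose that $g(z)\ge0$; the other case is symmetric. The update map is nondecreasing, adds $g(z)/M$ on $[-\rho,\rho]$, and has the fixed point
\begin{equation}\label{eq:abar}
\bar a(z)=\rho\left\{\frac{1+g_+(z)}{1-g_+(z)}\right\}^{1/(q+1)}\le C .
\end{equation}
So $a_j$ is nondecreasing and bounded, and it equals $jg(z)/M$ until it passes $\rho$. With the norms at $(z,b_k)$, put
\[
\delta_k(z)=k\{\Ne{g-g(z)}+\nu_{b_k}\log n\}.
\]

\begin{ALemma}\label{lm:scalar}
W.h.p., the following hold for all $z$ and all $k$ with $b_k\le1$.
\begin{itemize}
\item[(a)] $\Ns{f_k}\le C\{1+\delta_k(z)\}$.
\item[(b)] $f_k(z)=a_k(z)+o(1)$, uniformly over pairs with $\delta_k(z)\le\log^{-1/3}n$.
\item[(c)] If $|g(x)|\le1/(2k)$ and $\max_{j\le k}\delta_j(x)\le\log^{-1/3}n$ for all $x$ within distance $b_k\log^2n$ of $z$, then $|f_k(z)-u_k(z)|\le n^{-2}$.
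\end{itemize}
\end{ALemma}
\begin{proof}
Any function of $y\in\{-1,1\}$ is affine. So $a_{j+1}-a_j-\psi_i(a_j)$ is a multiple of $g(z)-y_i$, with a coefficient that is bounded and independent of $i$. By \eqref{eq:noise}, the constant functions $a_j$ satisfy the hypothesis of Lemma~\ref{lm:comp} with $k\Xi\le C\delta_k(z)$. Hence
\[
\Ne{f_k-a_k}^2+\frac1k\sum_{j=1}^k\Ns{f_j-a_j}^2\le C\delta_k(z)^2 .
\]
Lemma~\ref{lm:comp} and Lemma~\ref{lm:contact}(1) also give $k^{-1}\sum_{j=1}^k\Ns{f_j-\hat f}^2\le C$. Together these imply $\Ns{\hat f}\le C\{1+\delta_k(z)\}$, and (a) follows from Lemma~\ref{lm:smooth}.

For (b), fix $\theta\in(0,1)$ and suppose that $|f_k(z)-a_k|\ge\theta$. By (a) and \eqref{eq:sob}, $|f_k-a_k|\ge\theta/2$ on a cube of side $c\theta^2b_k$ containing $z$. Then $\Ne{f_k-a_k}\ge c\theta^{d+1}$, which is false for large $n$.

In (c), part (b) shows that $|f_j|<\rho$ on the ball for all $j\le k$. There $\psi(f_j)=y/M$. The sequence $u_j$ solves \eqref{eq:mm} with $\psi_i\equiv y_i/M$, so the last claim of Lemma~\ref{lm:comp} applies.
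\end{proof}

Now let $g$ be Lipschitz and $k\le k^*/\log^3n$. By \eqref{eq:scales}, $kb_k\le C\log^{-3}n$, and $\delta_j(x)\le C\log^{-1/2}n$ for all $x$ and $j\le k$. If $|g(z)|\ge1/(4k)$, then $a_k(z)\sign g(z)\ge1/(4M)$, and (b) gives the first claim. Otherwise $|a_k(z)|\le1/(4M)\le\rho/4$, and $|g|\le1/(2k)$ within distance $b_k\log^2n$ of $z$. The second claim follows from (b) and (c).

\head{Proof of Theorem~\ref{thm:count}}
Let $\kappa$ be as in Lemma~\ref{lm:contact}, and let $\hat f$ be any minimizer. Write $\hat w_i=w(y_i\hat f(x_i))$. We claim that, for bounded $e$,
\begin{equation}\label{eq:breg}
D_i(\hat f(x_i)+e)\ge c(1-\hat w_i)e^2 .
\end{equation}
Only the case $u=y_i\hat f(x_i)>\rho$ needs proof. There $u\le C$ and $u-\rho\ge(1-\hat w_i)/M$. Also $V_q''\ge c$ on bounded subsets of $(\rho,\infty)$. So the left side is at least $c|e|\min(|e|,u-\rho)$, which proves \eqref{eq:breg}.

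Put $k_1=\lceil\kappa\log^Bn\rceil$, with $B$ large, and $b=b_{k_1}$. Then $R\le b\le1$. Start the iteration at any function whose sup distance $H$ from $\hat f$ is at most $\|\hat f\|_\infty$, and let $e$ be the error after $k_1$ steps. For every center $z$, Lemma~\ref{lm:smooth} gives $\Ns e\le CH$ and $G_{k_1}\le CH^2/k_1$. In particular $\|e\|_\infty\le C$. Let $T$ be the cube of Lemma~\ref{lm:contact} that contains $z$. That lemma and \eqref{eq:breg} give
\[
\min_Te^2\le H^2\,\frac{\kappa}{k_1}\Big(\frac bR\Big)^d\log^Cn\le H^2(\log n)^{C-B\{1-d/(2m)\}},
\]
with $C$ independent of $B$. By \eqref{eq:sob}, the oscillation of $e$ on $T$ is at most $C(R/b)^{1/2}H$. Since $d<2m$, a large constant $B$ makes $|e(z)|\le H/2$.

Thus the sup error halves every $k_1$ steps. In between, it grows by at most a constant factor, by Lemma~\ref{lm:smooth}. This proves \eqref{eq:up} in both parts. It also proves uniqueness, since the iterates converge to every minimizer.

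For \eqref{eq:low}, take a cube $T$ that contains a zero of $g$. By Lemma~\ref{lm:contact}, some $x_i\in T$ has $|\hat f(x_i)|>\rho$. This settles $k=0$. For $1\le k\le k^*/\log^4n$ we have $|g(x_i)|\le CR\le C\log^3n/k^*<1/(4k)$. So $|f_k(x_i)|\le\rho/2$ by Lemma~\ref{lm:early}. When $g\equiv0$ and $k\le k_N/\log^4n$, we use Lemma~\ref{lm:scalar}(b) instead, which gives $\|f_k\|_\infty=o(1)$.

It remains to treat $\hat k$. By \eqref{eq:up}, $\hat k\lessapprox k^*$. The MM update is nonexpansive in $L^2(P_n)$, so the norms of the increments do not increase. From step $\hat k$ on, each step therefore changes each fitted value by at most $n^{-1/2}$. After $\lceil k^*\log^{A+1}n\rceil\lessapprox n^{1/3}$ more steps, the iterate is within $C/n$ of $\hat f$. Hence $\max_i|f_{\hat k-1}(x_i)-\hat f(x_i)|=o(1)$. Lemma~\ref{lm:smooth}, applied to one step, gives $\|f_{\hat k}-\hat f\|_\infty=o(1)$. Then $\hat k>k^*/\log^4n$ by \eqref{eq:low}.

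\head{Proof of Lemma~\ref{lm:limit}}
Define $\bar a$ on all of $\X$ by \eqref{eq:abar}. It is Lipschitz, and $E\{\psi(\bar a)\mid X\}=-g_-(X)/M$. Put $v=\hat f-\bar a(z)$ and $\xi=\psi(\bar a)-\psi(\hat f)$. Since $J$ ignores constants, the fixed point equation gives
\[
\mathcal B(v,v)+\av{\xi v}=\av{\psi(\bar a)v}\le C(\Ne{g_-}+\nu_\ell\log n)\Ns v ,
\]
where we used \eqref{eq:noise}. Each $\psi_i$ is nonincreasing and $1$-Lipschitz, so $\xi(\hat f-\bar a)\ge\xi^2$. Therefore
\[
\xi v\ge\tfrac12\xi(\hat f-\bar a)-\tfrac12\{\bar a-\bar a(z)\}^2 .
\]
If $y=1$ and $\hat f\le3\rho/4$, then $\xi\le-g_+/M$ and $\hat f-\bar a\le-\rho/4$. Using \eqref{eq:gard} and $\|v\|_\infty\le C$, we obtain, for all $z$,
\begin{equation}\label{eq:major}
\tau_\ell\Ns v^2+\av{g_+1\{y=1,\hat f\le3\rho/4\}}\le C\Big(\tau_\ell+\ell^2+\frac{\Ne{g_-}^2+\nu_\ell^2\log^2n}{\tau_\ell}\Big).
\end{equation}

{\bf Part} (1). Take $\ell=h$, so that $\tau_\ell\approx h=\nu_\ell$. Suppose that $g(z)>0$ and $\hat f(z)\le\rho/2$. Then $\Ne{g_-}\le Ch$, so the right side of \eqref{eq:major} is $\lessapprox h$, and $\Ns v\lessapprox1$. By \eqref{eq:sob}, $\hat f\le3\rho/4$ on a cube containing $z$ whose side is at most $h$ and $\gtrapprox h$. The second term in \eqref{eq:major} now gives $g(z)\lessapprox h$. The case $g(z)<0$ is symmetric.

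{\bf Part} (2). Take $\ell=k_S^{-1}\log n$, so that $\tau_\ell\asymp k_S^{-1}\log^{-2m}n=o(\ell)$. We have $g_-\le h$, $\nu_\ell\le h$, $h\log n\le\tau_\ell$ and $\ell^2\le\tau_\ell$. Thus the right side of \eqref{eq:major} is at most $C\tau_\ell$, and $\Ns v\le C$. If $\hat f(z)\le\rho/2$, then $\hat f\le3\rho/4$ on a cube of side $c\ell$ containing $z$. On half of this cube $g\ge c\ell$. Hence $c\ell\le C\tau_\ell$, a contradiction.

\head{Proof of Theorem~\ref{thm:risk}}
{\bf Step 1: the linear smoother.} Write $u_k(z)=\sum W_iy_i$ and $b=b_k\le1$. For a regular design and $P\in\mathcal P_\beta$, we claim that
\begin{equation}\label{eq:W}
\|W\|_2\asymp k\nu_b,\qquad\Big|\sum W_ig(x_i)\Big|\le Ck\Ne g,\qquad\Big|\sum W_ig(x_i)-\frac{kg(z)}M\Big|\le Ckb^\beta,
\end{equation}
with the norm at $(z,b)$.

Lemma~\ref{lm:smooth} with $\psi=0$ and $\hat f=0$ gives $|\Sm^jv(z)|\le C\Ne v$ at scale $b_j$. The weight $\omega$ increases with the scale. By duality and the triangle inequality,
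\[
\Big\{\sum W_i^2/\omega(x_i)\Big\}^{1/2}\le C\sum_{j\le k}\nu_{b_j}\le Ck\nu_b .
\]
This gives the upper bound on $\|W\|_2$ and the second claim. It also shows that the points farther than $C_1b$ from $z$ contribute at most $k/(2M)$ to $\sum|W_i|$, for a large constant $C_1$. Since $\Sm$ preserves constants, $\sum W_i=k/M$. The Cauchy--Schwarz inequality over the remaining $O(nb^d)$ points gives $\|W\|_2\ge ck\nu_b$.

For the third claim, let $\pi$ be the Taylor polynomial of $g$ at $z$ of degree $\lceil\beta\rceil-1$. At scale $b_j$ we have $\Ne{g-\pi}\le Cb_j^\beta$ and $|\mathcal B(\pi,v)|\le C\tau_{b_j}b_j^m\Ns v$. Apply Lemma~\ref{lm:comp} with $\psi=0$ to $\Sm^ig$ and the constant sequence $\pi$. Since $\beta\le m$, it gives $\Ne{\Sm^ig-g}\le Cb_j^\beta$ for $i\le j$. With $j=1$ it also gives $|\Sm g(z)-g(z)|\le Cb_1^\beta$. Hence, for $i\le j$,
\[
|\Sm^{j+i}g(z)-\Sm^jg(z)|\le C\Ne{\Sm^ig-g}\le Cb_j^\beta .
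\]
Summing over dyadic $j$ shows that $|\Sm^ig(z)-g(z)|\le Cb^\beta$ for all $i\le k$. This proves \eqref{eq:W}.

{\bf Step 2: upper bounds.} First let $k\le h^{-1}\log^{-B}n$, with $B$ large. Choose $\lambda$ so that
\[
b=b_k=\min\{n^{-1/(2\beta+d)},\ k^{-1}\log^{-5}n\}.
\]
Then $c\lambda^*\le\lambda\le Cn^{-1/2}$, so $\lambda\in\Lambda_n$. Both $kb$ and $k\nu_b$ are at most $\log^{-5}n$, so $k\le k^*/\log^3n$ by \eqref{eq:scales}. Combine Lemma~\ref{lm:early}, \eqref{eq:W} and Hoeffding's inequality. Each $z$ with $|g(z)|\ge C(b^\beta+\nu_b\log n)$ is then classified correctly w.h.p. By Fubini's theorem and the margin condition,
\[
E\,\mathcal E(f_k)\le C(b^\beta+\nu_b\log n)^2\lessapprox\max\{n^{-2\beta/(2\beta+d)},k^d/n\}.
\]

For larger $k$, the claimed rate is $\approx h^2$. Take $\lambda=\lambda^*\log^{-B'}n$, with $B'$ so large that $k\ge k_N\log^{A+1}n$. Theorem~\ref{thm:count}(2) gives $\|f_k-\hat f\|_\infty<\rho/2$ w.h.p. Lemma~\ref{lm:limit}(1) and the margin condition then give $E\,\mathcal E(f_k)\lessapprox h^2$. For $k=\infty$, that lemma applies directly at $\lambda^*$.

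{\bf Step 3: the minimax bound.} From now on $X$ is uniform. We use Assouad's method. Let $b=n^{-1/(2\beta+d)}$, and let $\phi$ be a smooth bump equal to one near the origin. Choose $N\asymp b^{1-d}$ points $z_j$ on the hyperplane $x^{(1)}=1/2$ such that the bumps below have disjoint supports in $\X$. For $\sigma\in\{-1,1\}^N$, put
\[
g_\sigma(x)=\frac14\Big\{x^{(1)}-\frac12+b^\beta\sum_j\sigma_j\phi\Big(\frac{x-z_j}b\Big)\Big\}.
\]
The derivative in $x^{(1)}$ is at least $1/8$, and these distributions belong to $\mathcal P_\beta$. Changing $\sigma_j$ reverses the Bayes rule on a set of volume $cb^{\beta+d-1}$ on which $|g_\sigma|\ge cb^\beta$. The two laws of the sample have Kullback--Leibler divergence $K\le Cnb^{2\beta+d}=C$. The two error probabilities of any test between them sum to at least $e^{-K}/2$ \citep[Lemma~2.6]{Tsybakov2009}. Averaging over $\sigma$ and summing over $j$ gives the lower bound $cb^{2\beta}$ for every classifier.

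It remains to show, for each $k$ and $\lambda\in\Lambda_n$, that
\begin{equation}\label{eq:goal}
\sup_{P\in\mathcal P_\beta}E\,\mathcal E(f_k)\gtrapprox\min(k^d/n,h^2).
\end{equation}

{\bf Step 4: bias.} Suppose that $k\ge k_S\log^{A+1}n$ and $k_S\le h^{-1}\log^{-2m-2}n$. The distribution in Lemma~\ref{lm:limit}(2) belongs to $\mathcal P_\beta$ and satisfies (B). By that lemma and \eqref{eq:up}, w.h.p.\ $f_k>0$ on $\X$. Then $\mathcal E(f_k)=h^2/4$, which proves \eqref{eq:goal}.

{\bf Step 5: variance.} Suppose that one of the two conditions of Step~4 fails. Put
\[
k'=\min\{k,\lceil k_N\log^{A+1}n\rceil\},\qquad b=b_{k'},\qquad t=\nu_b\log^{-d-1}n .
\]
If the first condition fails, then $b\lessapprox1/k$ by \eqref{eq:scales}. If the second fails, then $\lambda\lessapprox\lambda^*$, so $b\lessapprox b_{k_N}\lessapprox h$. In both cases $\nu_b^2\gtrapprox\min(k^d/n,h^2)$. It suffices to prove a lower bound $\gtrapprox\nu_b^2$.

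If $(b\log^2n)^d>t$, then $\nu_b^2\lessapprox n^{-2/3}\le n^{-2\beta/(2\beta+d)}$ because $\beta\le d$, and Step~3 applies. So assume that $(b\log^2n)^d\le t$. In particular $b\le n^{-1/(3d)}$. Take
\[
g(x)=\tfrac12(|x|/\sqrt d)^d,
\]
which defines a member of $\mathcal P_\beta$. The shell $\mathcal Z=\{t/2\le g\le t\}$ contains at least $ct/b^d$ disjoint cubes of side $b$. At every point within distance $Cb\log^2n$ of $\mathcal Z$ we have $g\le Ct$, and $\Ne g\le Ct$ at all scales $b_j\le b$. We show that the expected volume of $\{x\in\mathcal Z:f_k(x)<0\}$ is $\gtrapprox t$. This gives $E\,\mathcal E(f_k)\gtrapprox t^2\approx\nu_b^2$, as required.

\emph{Case 1: $k\le k_N/\log^3n$.} Here $k'=k$ and $k\nu_b\le C\log^{-3/2}n$. So Lemma~\ref{lm:scalar}(c) applies at every $z\in\mathcal Z$. By \eqref{eq:W} and \eqref{eq:pz}, with probability at least $c$,
\[
u_k(z)\le Ckt-ck\nu_b<-n^{-2}.
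\]
Hence $P\{f_k(z)<0\}\ge c$ for all $z\in\mathcal Z$.

\emph{Case 2: $k>k_N/\log^3n$.} Here $k'\approx k_N$ and $k'\nu_b\approx1$. If $k>k'$, then $b_{k_N}\le n^{-1/(3d)}$. This implies $n\lambda^2\le n^{-\epsilon}$, since $(4m-d)/(3d)>1/3\ge\epsilon$. By Theorem~\ref{thm:count}(2), we have in all cases $\|f_k-f_{k'}\|_\infty\le C/n$ w.h.p. Write $f=f_{k'}$, and fix a cube $T\subset\mathcal Z$ of side $b$.

We first show that $f$ is not small on $T$. Divide $T$ into cubes $Q$ of side $s\asymp b\log^{-B}n$, where $B\ge2$ is so large that $k'\nu_s\ge\log n$. By \eqref{eq:pz}, w.h.p.\ a fixed fraction of them have $|Y_Q|\ge c\nu_s$. Suppose that $\sup_T|f|\le\rho$. Then $\psi(f)=y/M$ on $T$, and \eqref{eq:mm} and \eqref{eq:parts} give
\[
|Y_Q|\le C\tau_s\sup_T|f|+Cs^{-d}P_n[\,|f_{k'}-f_{k'-1}|\,1_Q].
\]
Average over $Q$. By Lemma~\ref{lm:smooth} and Lemma~\ref{lm:contact}(1), the last term averages to at most $C/k'$. Thus $c\nu_s\le C\tau_s\sup_T|f|$. Since $\tau_s\approx\nu_s$, we conclude in any case that $\sup_T|f|\gtrapprox1$.

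Lemma~\ref{lm:scalar}(a) gives $\Ns f\lessapprox1$ at every center in $T$. By \eqref{eq:sob}, there is a nonrandom $\theta\approx1$ such that, w.h.p., $|f|\ge2\theta$ with constant sign on a subset of $T$ of volume $\theta b^d$. Let $\mathcal A^+$ and $\mathcal A^-$ be the events that the design is regular and this happens with positive or negative sign, respectively. Let $\mathcal A$ be the event that $f\le-\theta$ on a subset of $T$ of volume $\theta b^d$. Then $P(\mathcal A)\ge P(\mathcal A^-)$.

Now reverse the labels of all points within distance $b\log^2n$ of $T$. Reversing every label would replace $f$ by $-f$. So, by the last claim of Lemma~\ref{lm:comp}, the partial reversal changes $f$ on $T$ into $-f$ up to an error $n^{-2}$. It therefore maps $\mathcal A^+$ into $\mathcal A$. The Kullback--Leibler divergence between the laws of the original and the modified sample is at most $Cn(b\log^2n)^dt^2=o(1)$. By Pinsker's inequality, $P(\mathcal A)\ge P(\mathcal A^+)-o(1)$. Since $P(\mathcal A^+)+P(\mathcal A^-)\ge1-o(1)$, we get $P(\mathcal A)\ge1/3$.

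Thus the expected volume of $\{x\in T:f_k(x)<0\}$ is at least $\theta b^d/4$. Summing over the cubes $T$ completes Case~2 and the proof of \eqref{eq:goal}.

\head{Proof of Corollary~\ref{cor:tune}}
The grid has $O(\log n)$ points, so Theorem~\ref{thm:count}(1) holds at all of them w.h.p. One grid point is within a factor $2$ of $\lambda^*$. Hence $k^*(\hat\lambda)\gtrapprox1/h$. The bound $k_S\gtrapprox1/h$ gives $\hat\lambda\lessapprox\lambda^*$, and the bound $k_N\gtrapprox1/h$ gives $\hat\lambda\gtrapprox\lambda^*$. Apply Lemma~\ref{lm:limit}(1) at all grid points in this range. Since $\|f_{\hat k}-\hat f\|_\infty=o(1)$, the returned classifier errs only where $|g|\lessapprox h$. By the margin condition, its excess error is $\lessapprox h^2$.

\end{document}
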